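\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kb}{\overline{\mathcal{K}}}
\newcommand{\liff}{\leftrightarrow}
\DeclareMathSymbol{?}{\mathopen}{operators}{"3F}

\begin{document}
\title{Answerhood: From Constant to Varying Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ten Cate and Shan showed that, over constant domains, the answers to a
question are the formulas built from its instances, up to equivalence. They
asked what happens when domains vary. We show that the quantifiers must then
be guarded by the question, and we determine exactly how far this
characterization extends. Over an arbitrary class of structures interpreting
the finitely many rigid symbols, it holds for all finite sets of first order
questions and all first order contexts iff the class is effectively compact
and has amalgamation. For classes of countable structures we also find the
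exact scope of the constant domain theorem: It holds over a single countable
structure iff that structure is recursively saturated. Finally, recognizing
optimal answers in a language with equality is $\Pi^0_2$-complete.
\end{abstract}

\section{Partitions over Varying Domains}
\label{s:partition}

For Groenendijk and Stokhof~\cite{gs}, the meaning of a question is the way it
sorts possible worlds into cells. ``Who is going to the party?''~($?Px$) puts
two worlds in one cell when the same people go in both, and a statement is an
answer when its truth value is constant on each cell. Ten Cate and
Shan~\cite{tcs} gave this notion a syntactic form. Call a symbol \emph{rigid}
if it has the same meaning in all worlds. A \emph{development} of a question
is a formula built by connectives and quantifiers from atomic formulas in the
rigid symbols and from instances of the question at rigid terms. Their main
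theorem \cite[Theorem~3]{tcs} says that the answers are the developments, up
to equivalence in context. It is a form of the projective Beth
theorem~\cite{vanbenthem}.

That theorem assumes that the same entities exist in every world, and that
whatever is known about the rigid symbols fits into a first order sentence.
Ten Cate and Shan leave open how to characterize answerhood without the first
assumption. The second fails once the speakers know that they are talking
about the natural numbers or, as in Prolog, about finite terms. We drop both.
Section~\ref{s:guarded} characterizes answerhood over varying domains and
gives a necessary and sufficient condition for the characterization to survive
knowledge about the rigid symbols. Section~\ref{s:constant} gives such a
condition for countable constant domains. Section~\ref{s:recognizing} settles
the other logical problem left open in~\cite{tcs}, which concerns optimal
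answers.

Throughout, we fix a finite signature $L_0$ of rigid function and predicate
symbols. There is an unlimited supply of non-rigid symbols of every arity, and
equality ($\approx$) is available. A term or formula is \emph{rigid} if it has
no non-rigid symbols. A \emph{universe} is an $L_0$-structure. A
\emph{world}~$w$ over a universe~$U$ consists of a nonempty \emph{domain}
$D_w\subseteq U$ and an interpretation of the non-rigid symbols on~$U$. Terms
and free variables take values in~$U$, whereas quantifiers range over~$D_w$.
Thus $Et$, short for $\exists z\,(z\approx t)$, says that $t$ exists. A world
is an ordinary first order structure with a predicate for~$D_w$, so
compactness and elementary extensions apply to worlds as usual.

If $\phi$ has the free variables $x_1,\dots,x_n$, put
\begin{equation}
\hat\phi = Ex_1\land\dots\land Ex_n\land\phi\enspace,\qquad
\phi^w=\{\,\vec a\in U^n\mid w\models\hat\phi(\vec a)\,\}\enspace.
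\end{equation}
The letter $\Phi$ always denotes a finite set of formulas. For worlds over the
same universe, write $w\sim_\Phi v$ if $\phi^w=\phi^v$ for all $\phi\in\Phi$.
This is the partition that \cite[Sect.\,1.2]{tcs} assigns to the
questions~$?\Phi$ when domains vary.

\subsection{Knowledge of the Universe}

We represent what is known about the rigid symbols by an arbitrary class~$\K$
of universes. A world over a member of~$\K$ is a \emph{$\K$-world}. Given a
sentence~$\chi$, the \emph{context}, define
\begin{equation}
\begin{split}
?\Phi\models^\K_\chi ?\psi\quad\text{iff}\quad
&w\sim_\Phi v\text{ implies }\psi^w=\psi^v\\
&\text{for all $\K$-worlds $w,v$ satisfying $\chi$}\enspace.
\end{split}
\end{equation}
If this holds and $\psi$ is a sentence, then $\psi$ is an \emph{answer}
to~$?\Phi$ given~$\chi$. When no context is mentioned, it is~$\top$. We write
$\chi\models^\K\alpha$ if every $\K$-world satisfying~$\chi$
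satisfies~$\alpha$ under every assignment into its universe.

Let $T$ be the set of rigid sentences true in all members of~$\K$, and let
$\Kb$ be the class of all models of~$T$. By the definition of~$T$,
\begin{equation}\label{e:reflect}
\text{a rigid sentence with a model in $\Kb$ has a model in $\K$.}
\end{equation}
In particular, since $L_0$ is finite, every finite member of~$\Kb$ is
isomorphic to a member of~$\K$. We need two routine ways of moving a world to
another universe.

\begin{lemma}\label{l:move}
\begin{enumerate}
\item If $w$ is a world over~$U$ and $e\colon U\to V$ is an embedding, then
there is a world $e(w)$ over~$V$ with domain $e(D_w)$ such that
$w\models\phi(\vec a)$ iff $e(w)\models\phi(e\vec a)$, for all $\phi$ and all
$\vec a$ in~$U$.
\item A sentence true in some $\Kb$-world with a finite domain is true in some
$\K$-world.
\end{enumerate}
\end{lemma}

\begin{proof}
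For part~1, copy the non-rigid symbols along~$e$, extend them arbitrarily
to~$V$, and use induction on~$\phi$.

For part~2, let $w\models\sigma$ with $D_w$ finite. Let $F$ consist of~$D_w$
and the values of all subterms of~$\sigma$ under assignments into~$D_w$. There
are finitely many statements $a\approx b$, $R\vec a$ and $f(\vec a)\approx b$
with $R,f$ rigid and all elements in~$F$. By~\eqref{e:reflect}, some
injection~$e$ of~$F$ into a member of~$\K$ preserves their truth values. Take
$e(D_w)$ as the domain, copy the non-rigid predicates and the graphs of the
non-rigid functions as far as they lie within~$F$, and extend arbitrarily.
Under assignments into~$D_w$, the terms of~$\sigma$ commute with~$e$. Hence
the new world satisfies~$\sigma$.\qed
\end{proof}

\subsection{Translation to a Single World}

As in \cite[Theorem~1]{tcs}, a pair of worlds can be described by doubling the
non-rigid symbols.

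\begin{lemma}\label{l:translate}
From $\Phi$, $\chi$ and~$\psi$ one can compute a sentence~$\tau$ such that,
for every~$\K$, we have $?\Phi\models^\K_\chi?\psi$ iff no $\K$-world
satisfies~$\tau$.
\end{lemma}

\begin{proof}
For $i=1,2$, obtain $\alpha_i$ from~$\alpha$ by replacing each non-rigid
symbol with its $i$th copy and relativizing the quantifiers to a fresh
predicate~$A_i$. Let $\tau$ be
\[
\exists xA_1x\land\exists xA_2x\land\chi_1\land\chi_2\land
\bigwedge_{\phi\in\Phi}\forall\vec x\,(\hat\phi_1\liff\hat\phi_2)\land
\neg\forall\vec y\,(\hat\psi_1\liff\hat\psi_2)\enspace.
\]
Two worlds refuting the entailment combine into a world satisfying~$\tau$,
whose domain is the union of theirs. Conversely, a world~$u$ satisfying~$\tau$
splits into two worlds with domains $D_u\cap A_1$ and $D_u\cap A_2$ that
refute it.\qed
\end{proof}

We will also use Skolem forms. Given a sentence~$\sigma$, relativize it to a
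fresh predicate~$A$, conjoin $\exists xAx$, and Skolemize. The
result~$\sigma^\circ$ is a universal sentence in a finite signature
$L_\sigma\supseteq L_0$, which we may assume contains a constant. Some world
over~$U$ satisfies~$\sigma$ iff $U$ expands to an ordinary model
of~$\sigma^\circ$.

\section{A Guarded Characterization of Answerhood}
\label{s:guarded}

When domains vary, ``Everyone is going'' ($\forall xPx$) no longer
answers~$?Px$, because the guest list does not tell us who else exists.
``Nobody but John is going'' is still an answer, provided that ``John'' is
rigid. The second statement quantifies only over those who are going. This
suggests the following definition.

\begin{definition}[Guarded development]
The \emph{guarded developments} of~$\Phi$ are generated by
\[
\vartheta ::= \rho\mid\neg\vartheta\mid\vartheta\land\vartheta\mid
\exists\vec x\,(\phi(\vec x)\land\vartheta)\enspace.
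\]
Here the \emph{base formula}~$\rho$ is rigid and quantifier-free, possibly
$\top$, and $\phi(\vec x)$ is a member of~$\Phi$ with all its free variables,
if any, renamed to the distinct variables~$\vec x$. In an \emph{extended}
guarded development, a base formula may also have the form~$[\rho]$, where
$\rho$ is any rigid formula. It means that $\rho$ is true in the universe,
with its quantifiers ranging over the whole universe.
\end{definition}

For example, if $m$ is rigid, then ``Someone is going and so is their mother''
is the guarded development
$\exists x\,(Px\land\exists y\,(Py\land y\approx m(x)))$.

\begin{theorem}\label{t:sound}
If $\chi\models^\K\hat\psi\liff\vartheta$ for an extended guarded
development~$\vartheta$ of~$\Phi$, then $?\Phi\models^\K_\chi?\psi$.
\end{theorem}

\begin{proof}
Let $w\sim_\Phi v$. Base formulas depend only on the universe and the
assignment, and a guarded quantifier ranges over $\phi^w=\phi^v$. By
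induction, $\vartheta$ has the same truth value in $w$ and~$v$ under every
assignment.\qed
\end{proof}

Say that guarded developments \emph{characterize entailment over~$\K$} if the
converse holds for them: Whenever $?\Phi\models^\K_\chi?\psi$, there is a
guarded development~$\vartheta$ of~$\Phi$, with its free variables among those
of~$\psi$, such that $\chi\models^\K\hat\psi\liff\vartheta$. We use the same
phrase for extended guarded developments.

One case of the converse is known from database theory, where question
entailment is called determinacy. For relational signatures with constants,
and with no restriction on the universe, determined queries have rewritings
with relativized quantifiers \cite{nsv,plans}. This can be derived from Otto's
interpolation theorem~\cite{otto}; see \cite[Corollary~13]{benedikt}. On the
other hand, Beth's theorem is known to fail over finite
structures~\cite{gurevich}. Two properties of~$\K$ locate the boundary.

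\begin{definition}[Effective compactness]
A set of rigid formulas is \emph{satisfiable in~$\K$} if one assignment into
one member of~$\K$ satisfies all of them. The class~$\K$ is \emph{effectively
compact} if every recursively enumerable (r.e.) set of quantifier-free rigid
formulas in the variables $x_0,x_1,\dots$ is satisfiable in~$\K$ whenever its
finite subsets are.
\end{definition}

\begin{definition}[Amalgamation]
The class~$\K$ has \emph{amalgamation} if the following holds. Let
$U,V\in\Kb$, and let $(a_i)$ in~$U$ and $(b_i)$ in~$V$ be families, possibly
empty or infinite, that satisfy the same quantifier-free formulas. Then there
are $Z\in\Kb$ and embeddings $e\colon U\to Z$ and $e'\colon V\to Z$ with
$e(a_i)=e'(b_i)$ for all~$i$.
\end{definition}

The second property is the sub-amalgamation property of~$T$, which is known to
be equivalent to quantifier-free interpolation \cite{bacsich,bgr}. Here is our
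main result.

\begin{theorem}\label{t:main}
Let $\K$ be any class of universes for the finite signature~$L_0$.
\begin{enumerate}
\item Guarded developments characterize entailment over~$\K$ iff $\K$ is
effectively compact and has amalgamation.
\item Extended guarded developments characterize entailment over~$\K$ iff $\K$
is effectively compact.
\end{enumerate}
\end{theorem}

We prove sufficiency in Sect.\,\ref{s:sufficient} and necessity in
Sect.\,\ref{s:necessary}. The class of all universes is effectively compact by
the compactness theorem. It also has amalgamation: Glue $U$ and~$V$ along the
substructures generated by the two families, and extend the operations
arbitrarily. This solves the varying domain problem of~\cite{tcs}, rigid
function symbols included.

\begin{corollary}\label{c:answer}
Over varying domains and the class of all universes, a sentence is an answer
to~$?\Phi$ iff it is equivalent to a guarded development of~$\Phi$.
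\end{corollary}

Ten Cate and Shan's theorem is itself an instance of Theorem~\ref{t:main}.
Given a constant domain entailment, add the question $?x\approx x$, and add to
the context the sentence $\forall\vec x\,Ef(\vec x)$ for each function symbol
in use. Equivalent worlds now share a domain that is closed under the
functions, so the entailment holds over varying domains. A guarded development
of $\Phi\cup\{x\approx x\}$ is a development of~$\Phi$.

\begin{example}
\begin{enumerate}
\item Let the only member of~$\K$ be $(\mathbb Q,<)$, or $(\mathbb R,<)$, or
the complex field. Every countable model of~$T$ embeds in it, which gives
effective compactness, and quantifier elimination gives amalgamation. So
guarded developments suffice.
\item The bipartite graphs form an elementary class, which is therefore
effectively compact. Amalgamation fails, since two non-adjacent vertices can
be joined by a path of length two, or by one of length three, but not by both.
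So extended guarded developments suffice, and are needed.
\item Effective compactness fails for the class of finite universes (take
$\neg\,x_i\approx x_j$ for $i\neq j$) and for $(\mathbb N,<)$ (take
$x_{i+1}<x_i$). It also fails for the Herbrand universe of a Prolog program
with a function symbol~$f$ of positive arity (take
$x_i\approx f(x_{i+1},\dots,x_{i+1})$). Here even extended guarded
developments miss some answers.
\end{enumerate}
\end{example}

\subsection{From Answers to Developments}
\label{s:sufficient}

We first restate effective compactness in terms of worlds. We use a theorem of
Craig and Vaught~\cite{cv}, which strengthens one of Kleene: If an r.e.\
theory in a finite signature has only infinite models, then its models are
exactly the reducts of the models of one sentence in a larger signature.

\begin{lemma}\label{l:transfer}
$\K$ is effectively compact iff every sentence true in some $\Kb$-world is
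true in some $\K$-world.
\end{lemma}

\begin{proof}
{[$\Rightarrow$]} Let $\sigma$ be true in a world over $U\in\Kb$. Take a
variable~$x_t$ for each closed $L_\sigma$-term~$t$. Let $\Gamma$ consist of
the quantifier-free rigid formulas $\gamma(x_{t_1},\dots,x_{t_n})$ such that
$\sigma^\circ$ classically entails $\gamma(t_1,\dots,t_n)$. This set is r.e.\
and satisfiable in~$U$. By~\eqref{e:reflect} its finite subsets are
satisfiable in~$\K$, so some assignment~$g$ satisfies it in some $V\in\K$.

Let $\Delta$ consist of the sentences $\gamma(t_1,\dots,t_n)$ for which
$\gamma$ is quantifier-free and rigid and $g$ satisfies
$\gamma(x_{t_1},\dots,x_{t_n})$. It is consistent with~$\sigma^\circ$, for
otherwise $\Gamma$ would contain the negation of a formula that $g$ satisfies.
Take a model of $\Delta\cup\{\sigma^\circ\}$, and let $B$ be its substructure
of values of closed terms. Then $B$ satisfies~$\sigma^\circ$, and because it
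satisfies~$\Delta$, the map $t^B\mapsto g(x_t)$ is a well-defined
$L_0$-embedding of~$B$ into~$V$. By Lemma~\ref{l:move}, some world over~$V$
satisfies~$\sigma$.

{[$\Leftarrow$]} Let $\Gamma$ be an r.e.\ set of quantifier-free rigid
formulas whose finite subsets are satisfiable in~$\K$. By compactness it is
satisfiable in some $U\in\Kb$. If $U$ is finite, we are done. Otherwise take
new function symbols $0,s,h$, replace each~$x_i$ in~$\Gamma$ by $h(s^i0)$, and
add sentences saying that there are infinitely many elements. The resulting
theory holds in an expansion of~$U$. Let $\sigma$ be its Craig--Vaught
sentence, conjoined with $\forall\vec x\,Ef(\vec x)$ for every function
symbol~$f$ of its signature. Then $\sigma$ holds in a world with domain~$U$,
and hence in a world~$v$ over some $V\in\K$. The set~$D_v$ is a substructure
of~$V$ that expands to a model of the theory. So $\Gamma$ is satisfiable
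in~$D_v$ and, being quantifier-free, in~$V$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:main}, sufficiency]
Let $\K$ be effectively compact and suppose $?\Phi\models^\K_\chi?\psi$. By
Lemmas \ref{l:translate} and~\ref{l:transfer}, the entailment also holds
over~$\Kb$. Discard the non-rigid symbols that do not occur in it. For part~1,
let $G$ be the set of guarded developments of~$\Phi$. For part~2, allow in
addition the base formulas~$[\rho]$ with $\rho$ existential. Call two tuples
in two worlds \emph{matched} if they satisfy the same formulas of~$G$. We
claim that, for $\Kb$-worlds $w$ and~$v$ satisfying~$\chi$, possibly over
different universes,
\begin{equation}\label{e:claim}
\text{if $\vec a$ in $w$ and $\vec b$ in $v$ are matched, then }
\vec a\in\psi^w\Leftrightarrow\vec b\in\psi^v\enspace.
\end{equation}

\emph{Step 1: Matching the questions.}
Passing to elementary extensions, assume that $w$ and~$v$ are
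$\omega$-saturated. Suppose that $\vec a$ and~$\vec b$ are matched and
$\vec c\in\phi^w$, where $\phi\in\Phi$. If $\vartheta\in G$ is true of
$\vec a\vec c$, then $\exists\vec x\,(\phi(\vec x)\land\vartheta)$ is true
of~$\vec a$, and hence of~$\vec b$. Since $G$ is closed under conjunction and
negation, saturation gives a \emph{partner} $\vec d\in\phi^v$ such that
$\vec a\vec c$ and $\vec b\vec d$ are matched. The same holds with the worlds
exchanged.

Fix Skolem functions for both worlds, and extend the pair $\vec a,\vec b$
repeatedly in this way. The Skolem hull of a finite tuple is countable. So we
can arrange, in $\omega$ steps, that every tuple of any $\phi^w$ or~$\phi^v$
that appears in the hull at some step is later appended with a partner. Let
$(a_i)$ and $(b_i)$ be the resulting sequences, and let $w'$ and~$v'$ be their
hulls. These are elementary substructures of $w$ and~$v$, so they are worlds
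satisfying~$\chi$ over some $U,V\in\Kb$. The two sequences satisfy the same
formulas of~$G$. Every tuple of~$\phi^{w'}$ occurs in~$(a_i)$ with a tuple
of~$\phi^{v'}$ at the same positions of~$(b_i)$, and conversely.

\emph{Step 2: A common universe.}
There are $Z\in\Kb$ and embeddings $e\colon U\to Z$ and $e'\colon V\to Z$ with
$e(a_i)=e'(b_i)$ for all~$i$. In part~1 this is amalgamation. In part~2, take
the diagram of~$U$, the elementary diagram of~$V$, and the equations
$a_i\approx b_i$. Every finite part of this theory is satisfiable in~$V$,
because existential formulas true of~$(a_i)$ are true of~$(b_i)$. A model of
the whole theory provides~$Z$.

Now $e(w')$ and $e'(v')$ are worlds over~$Z$ satisfying~$\chi$, and
$e(\phi^{w'})=e'(\phi^{v'})$ for each $\phi\in\Phi$. By the entailment
over~$\Kb$, we get $e(\psi^{w'})=e'(\psi^{v'})$. Since $e\vec a=e'\vec b$,
this proves~\eqref{e:claim}.

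\emph{Step 3: The formula.}
Consider only $\Kb$-worlds satisfying~$\chi$; they form an elementary class.
Let $\vec a\in\psi^w$. By~\eqref{e:claim}, the formulas of~$G$ true
of~$\vec a$ jointly imply~$\hat\psi$. By compactness, a single one of them,
$\vartheta_{w,\vec a}$, does. In turn, $\hat\psi$ implies the disjunction of
all the $\vartheta_{w,\vec a}$, and hence a finite part of it. This finite
disjunction can be written in~$G$ and is equivalent to~$\hat\psi$.\qed
\end{proof}

\subsection{Answers without Developments}
\label{s:necessary}

If effective compactness fails, a context can force a set to be finite without
bounding its size. The device of indexing approximations by a linear order
comes from Lindstr\"om~\cite{lindstrom}.

\begin{lemma}\label{l:finite}
If $\K$ is not effectively compact, there is a sentence~$\nu$ with predicates
$N$ and~$\prec$ such that, in the $\K$-worlds satisfying~$\nu$, the set
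$N\cap D_w$ is always finite and linearly ordered by~$\prec$, and can be
arbitrarily large.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:transfer}, some sentence~$\sigma$ is true in a $\Kb$-world but
in no $\K$-world. Take fresh predicates $N$, $\prec$ and~$S$, and read $Six$
as ``$x$ belongs to stage~$i$''. Let $\nu$ say the following.
\begin{enumerate}
\item $\prec$ linearly orders~$N$, there is a least element, and every element
that is not greatest has an immediate successor.
\item If $j$ is the immediate successor of~$i$, then stage~$j$ includes
stage~$i$. Moreover, for each function symbol~$f$ of~$L_\sigma$, constants
included, and all $\vec x$ in stage~$i$, the value $f(\vec x)$ exists and
belongs to stage~$j$.
\item $\sigma^\circ$.
\end{enumerate}
Suppose that $w\models\nu$ and $N\cap D_w$ is infinite. By~(1), it has an
initial segment of order type~$\omega$. The existing members of the
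corresponding stages form a nonempty set closed under the functions
of~$L_\sigma$, by~(2). This set is an ordinary model of~$\sigma^\circ$,
by~(3). By Lemma~\ref{l:move}, $\sigma$ holds in a world over the universe
of~$w$. So $w$ is not a $\K$-world.

For the other assertion, let $B\models\sigma^\circ$ expand a member of~$\Kb$.
It is infinite, since otherwise that member would be isomorphic to one
of~$\K$. Let $C_0=\emptyset$, and let $C_{k+1}$ consist of~$C_k$ and the
values of the functions of~$L_\sigma$ on~$C_k$. These sets are finite.
Given~$n$, choose distinct $i_0,\dots,i_n\in B$, let them form~$N$ in this
order, and let stage~$i_k$ be~$C_k$. With domain $C_n\cup N$, this is a
$\Kb$-world satisfying $\nu$ and ``$N$ has more than $n$ members''. By
Lemma~\ref{l:move}, some $\K$-world satisfies both.\qed
\end{proof}

The answer that escapes is ``An odd number of people are going''. Parity is
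the usual counterexample over finite structures~\cite{gurevich}. We neutralize
the rigid symbols by the Ramsey argument familiar from embedded finite model
theory~\cite{bl}.

\begin{proof}[of Theorem~\ref{t:main}, necessity]
\emph{Effective compactness.}
Suppose it fails, and take $\nu$ from Lemma~\ref{l:finite}. With $P$ and~$Q$
fresh, let $\chi$ say that $\nu$ holds, that $P\subseteq N$, that the least
member of~$P$, if any, is in~$Q$, and that exactly one of any two consecutive
members of~$P$ is in~$Q$. Let $\psi$ say that $P$ has a greatest member and
that it is in~$Q$. In a $\K$-world satisfying~$\chi$, the sentence~$\psi$ is
true iff $P\cap D_w$ has odd size. Hence $?Px\models^\K_\chi?\psi$.

Let $\vartheta$ be a closed extended guarded development of~$Px$, with $k$
guarded quantifiers. Choose a $\K$-world satisfying~$\nu$ in which $N\cap D_w$
is very large. Ramsey's theorem, applied to subsets of each size up to~$k$,
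gives $H\subseteq N\cap D_w$ of size $2^k+1$ on which the truth value of each
base formula of~$\vartheta$ depends only on the relative $\prec$-order of its
arguments. Interpret $P$ once as~$H$ and once as $H$ minus a point, choosing
$Q$ to satisfy~$\chi$. In both worlds, $\vartheta$ is evaluated like one and
the same sentence of quantifier rank at most~$k$ about $(P,\prec)$. Finite
linear orders with at least $2^k$ elements agree on such sentences~\cite{ef}.
So the two worlds agree on~$\vartheta$ and disagree on~$\psi$. Thus effective
compactness is necessary in both parts of the theorem.

\emph{Amalgamation.}
Suppose it fails for $U,V\in\Kb$ and the families $(a_i)$, $(b_i)$. Then $T$,
the two diagrams, and the equations $a_i\approx b_i$ are jointly inconsistent.
By compactness, there are corresponding finite tuples $\vec a$, $\vec b$ from
the families and existential rigid formulas $\alpha(\vec x)$, $\beta(\vec x)$
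such that, classically,
\begin{equation}\label{e:clash}
U\models\alpha(\vec a)\enspace,\qquad V\models\beta(\vec b)\enspace,\qquad
T\models\neg\exists\vec x\,(\alpha\land\beta)\enspace.
\end{equation}
Take a fresh predicate~$P$ whose arity is the length of~$\vec x$. Let $\chi$
say that exactly one tuple satisfies~$P$ and that it satisfies
$\alpha\lor\beta$. Let $\psi$ be $\exists\vec x\,(P\vec x\land\alpha)$. An
existential rigid formula true in a world is true in its universe. So,
by~\eqref{e:clash}, a $\Kb$-world satisfying~$\chi$ satisfies~$\psi$ iff
$\alpha$ holds of the $P$-tuple in the universe. Hence
$?P\vec x\models^\K_\chi?\psi$.

Let $w$ be a world over~$U$ with $P=\{\vec a\}$ and a finite domain containing
$\vec a$ and witnesses for~$\alpha$. Define $v$ over~$V$ likewise, using
$\vec b$ and~$\beta$. Both satisfy~$\chi$, and only $w$ satisfies~$\psi$. Yet
they agree on every closed guarded development~$\vartheta$ of~$P\vec x$: Each
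guarded quantifier can only choose $\vec a$ in~$w$ and $\vec b$ in~$v$, and
these tuples satisfy the same base formulas. So
$\chi\land\neg(\psi\liff\vartheta)$ holds in $w$ or in~$v$. By
Lemma~\ref{l:move}, it holds in a $\K$-world.\qed
\end{proof}

The contexts in these counterexamples can be removed. Replace $\Phi$ by
$\{\chi\}\cup\{\chi\land\phi\mid\phi\in\Phi\}$ and $\psi$ by $\chi\land\psi$.
The latter is then an answer in the empty context, and, given~$\chi$, a
guarded development of the new questions reduces to one of the old.

\subsection{Dropping Equality}

Ten Cate and Shan also treat languages without equality. There the existence
of a term cannot be stated, so we consider \emph{closed} worlds, whose domains
are closed under all functions. In this subsection $\K$ is the class of all
universes and, as in~\cite{tcs}, $L_0$ has only function symbols.

\begin{theorem}
Let $\Phi$ and the sentences $\chi,\psi$ be equality-free. Over closed worlds,
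$\psi$ is an answer to~$?\Phi$ given~$\chi$ iff, given~$\chi$, it is
equivalent to a sentence built by boolean connectives and guarded quantifiers
from $\top$ and instances $\phi(\vec t)$, where $\phi\in\Phi$ and the
terms~$\vec t$ are rigid.
\end{theorem}

\begin{proof}
Let $G$ be the set of formulas so built. If $w\sim_\Phi v$, then $D_w\cap D_v$
is closed under the rigid functions and contains all entries of the tuples in
each~$\phi^w$. By induction, the two worlds agree on~$G$ under assignments
into $D_w\cap D_v$. This gives one direction.

For the other, by Step~3 above it suffices to show that closed worlds
satisfying~$\chi$ and the same sentences of~$G$ agree on~$\psi$. Step~1,
started from the empty tuples, gives $w',v',(a_i),(b_i)$. We replace Step~2.
Let $F$ be the algebra of rigid terms in variables~$x_i$, one for each
position in the sequences, and let $p\colon F\to D_{w'}$ evaluate $x_i$
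as~$a_i$. Extend $p$ by the identity to a surjection onto~$D_{w'}$ from the
disjoint union $D=F\cup(D_{w'}\setminus p(F))$. On~$D$, pull the predicates
back along~$p$, let the rigid functions act on~$F$ by forming terms, and
choose all remaining function values so that $p$ is a homomorphism. Then $p$
preserves and reflects all equality-free formulas. Construct $D'$ from~$v'$ in
the same way, with $D\cap D'=F$.

The rigid operations agree on~$F$, so they extend to a universe $D\cup D'$,
over which we now have two closed worlds satisfying~$\chi$. In either world
the extension of each $\phi\in\Phi$ lies within~$F$, because the entries of
the tuples in $\phi^{w'}$ and~$\phi^{v'}$ are among the $a_i$ and the~$b_i$.
The two extensions coincide, because each $\phi(\vec t)$ belongs to~$G$. So
the two worlds agree on~$\psi$, and hence so do $w'$ and~$v'$.\qed
\end{proof}

\section{Constant Domains over Known Universes}
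\label{s:constant}

We return to the semantics of~\cite{tcs}, in which $D_w$ is the whole universe
and developments may use unguarded quantifiers. When does their theorem hold
relative to a class~$\K$? We answer this for classes of countable universes,
finite ones included.

A structure is \emph{recursively saturated} if it realizes every finitely
satisfiable r.e.\ set of formulas in one variable and finitely many
parameters. We use two facts about finite signatures~\cite{bs}. Every
consistent theory has a countable recursively saturated model. And such a
model expands to satisfy any sentence, in a larger signature, that is
consistent with its complete theory. The sufficiency half of the next theorem
is a direct application of these facts; the work lies in necessity.

\begin{theorem}\label{t:constant}
Let $\K$ be a class of countable universes for the finite signature~$L_0$.
The following are equivalent.
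\begin{enumerate}
\item Developments characterize constant domain entailment over~$\K$.
\item Every sentence true in an expansion of a member of~$\Kb$ is true in an
expansion of a member of~$\K$.
\item Every r.e.\ set of rigid sentences whose finite subsets have models
in~$\K$ has a recursively saturated model in~$\K$.
\end{enumerate}
In particular, the constant domain characterization holds over a single
countable universe iff that universe is recursively saturated.
\end{theorem}

\begin{proof}
{[$3\Rightarrow2$]} Let $\sigma$ hold in an expansion of a member of~$\Kb$.
By~\eqref{e:reflect}, condition~3 applies to the set of rigid consequences
of~$\sigma$. The complete theory of the model it provides is consistent
with~$\sigma$, so that model expands to satisfy~$\sigma$.

{[$2\Rightarrow3$]} Given such a set~$\Theta$, let $B$ be a countable
recursively saturated model of $\Theta\cup T$. If $B$ is finite, we are done.
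Otherwise, list effectively the r.e.\ sets $\pi_m(x,\vec y)$ of rigid formulas
in finitely many variables, and let $\pi_{m,n}$ be the conjunction of the
formulas enumerated into~$\pi_m$ in $n$ steps, with $\pi_{m,0}=\top$. Take new
function symbols $0,s,h$ and a pairing symbol, with which we write tuples
$\langle\vec y\rangle$. Add to~$\Theta$ sentences saying that there are
infinitely many elements, and all sentences
\[
\forall\vec y\,\bigl(\exists x\,\pi_{m,n}(x,\vec y)\to
\pi_{m,n}(h(s^m0,\langle\vec y\rangle),\vec y)\bigr)\enspace.
\]
The rigid reduct of any model of this theory is recursively saturated. Also,
$B$ expands to a model: Make numerals distinct and pairing injective, and let
$h$ realize $\pi_m$ if possible, and the last satisfiable $\pi_{m,n}$
otherwise. Now apply condition~2 to the Craig--Vaught sentence of the theory.

{[$2\Rightarrow1$]} By the translation in \cite[Theorem~1]{tcs}, an entailment
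over~$\K$ also holds over~$\Kb$. By compactness, it holds over all universes
once finitely many sentences of~$T$ are added to the context. Apply
\cite[Theorem~3 and Sect.\,2.2]{tcs}, treating each rigid predicate~$R$ as a
further question~$?R\vec x$.

{[$1\Rightarrow2$]} By contraposition. Let $\sigma$ hold in an expansion of
$B\in\Kb$ but in no expansion of a member of~$\K$. We may take $B$ countable,
and it must be infinite. Treating functions as their graphs, let $\eta_n$ be a
sentence axiomatizing the theory of~$B$ up to quantifier rank~$n$.

\emph{Case 1: For some~$n$, all models of~$\eta_n$ in~$\K$ are finite.}
They are arbitrarily large, by~\eqref{e:reflect}. Let $\nu$ say that $\eta_n$
holds, $N$ is everything, and $\prec$ is a linear order. The parity sentence
of Sect.\,\ref{s:necessary} is again an answer to~$?Px$ in its context. On a
fixed universe of size~$m$, a closed development of~$Px$ unfolds into a
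boolean circuit with unbounded fan-in and inputs~$Pa$. Its depth is bounded
and its size is polynomial in~$m$. For all large enough~$m$, no such circuit
computes parity \cite{ajtai,fss,hastad}. So condition~1 fails.

\emph{Case 2: Each $\eta_n$ has an infinite model $U_n\in\K$.}
We first bound an order as Lindstr\"om does~\cite{lindstrom}. Let $\sigma'$ be
a copy of~$\sigma$ in fresh non-rigid symbols, so that the copy of~$L_0$
defines a second structure~$U'$ on the elements of the universe~$U$. Use a
ternary predicate to let elements name binary relations, and a binary
predicate to put names into stages. Let $\nu$ assert~$\sigma'$, clause~(1) of
Lemma~\ref{l:finite}, and the following. Every name in a stage denotes a
partial isomorphism from $U$ to~$U'$; the first stage is nonempty; and if $j$
immediately succeeds~$i$, then each map in stage~$i$ has extensions in
stage~$j$ with any given element in the domain, and with any given element in
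the range.

If $N$ is infinite, the first $\omega$ stages form a back-and-forth system.
For countable~$U$ this gives $U\cong U'$, so that $U$ expands to
satisfy~$\sigma$. Hence $\nu$ makes $N$ finite over~$\K$. On the other hand,
$U_n$ expands to satisfy~$\nu$ with $|N|=n+1$. Indeed, copy the expansion
of~$B$ onto the elements of~$U_n$. Fra\"\i ss\'e's theorem~\cite{ef} supplies
$n+1$ stages of finite partial isomorphisms, and there are enough elements to
name them all.

With fresh symbols $h,P,R,W$, let $\chi$ be the conjunction of~$\nu$ and
\begin{gather*}
\forall x\,Nh(x)\enspace,\qquad\forall xy\,(Rxy\to h(y)\prec h(x))\enspace,\\
\forall x\,\bigl(Wx\liff(Px\lor\exists y\,(Rxy\land\neg Wy))\bigr)\enspace.
\end{gather*}
Over~$\K$, this context rules out infinite $R$-paths. So $P$ and~$R$
determine~$W$ by induction, that is, $?Px$ and~$?Rxy$ entail $?Wx$
given~$\chi$.

Suppose that a development $\vartheta(x)$ is equivalent to~$Wx$ given~$\chi$,
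and that its prenex form has $q$ quantifiers. We use the correspondence
between Borel sets and circuits~\cite{sipser}. For a fixed countably infinite
universe, relation~$R$ and element~$a$, the set of all~$P$ that make
$\vartheta(a)$ true arises from clopen sets by $q$ rounds of countable unions
or intersections. It is therefore~$\mathbf\Sigma^0_{q+1}$. By the Borel
hierarchy theorem \cite[Theorem~22.4]{kechris}, some $X\subseteq2^\omega$ is
$\mathbf\Pi^0_{q+1}$ but not~$\mathbf\Sigma^0_{q+1}$. Having finite Borel
rank, $X$ is computed by a countable circuit of some finite depth~$n$, made of
\textsc{nand} gates with countable fan-in.

Identify the nodes of this circuit with elements of~$U_n$. Let $R$ lead from
each gate to its inputs, let $h$ give the level of each node, and let $a$ be
the output. Put the remaining elements at the lowest level. For
$\xi\in2^\omega$, let $P_\xi$ be the set of input nodes that $\xi$ turns on.
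Then $\chi$ holds when $W$ is the set of nodes with value~$1$. So $\xi\in X$
iff $P_\xi$ makes $\vartheta(a)$ true. The map $\xi\mapsto P_\xi$ is
continuous, so $X$ is~$\mathbf\Sigma^0_{q+1}$, a contradiction.\qed
\end{proof}

The two semantics thus have different boundaries. The linear order
$\mathbb Q+\mathbb N$ satisfies the conditions of Theorem~\ref{t:main}, since
linear orders amalgamate and every countable one embeds in it. But it is not
recursively saturated, since no element has an infinite chain of immediate
predecessors.

\section{Recognizing the Answers to a Question}
\label{s:recognizing}

When guarded developments fail, could some other effective description of the
answers take their place? Without effective compactness, none can.

\begin{theorem}\label{t:re}
Consider varying domains. If $\K$ is not effectively compact, then the set of
answers to~$?\top$ over~$\K$ is not r.e. If $\K$ is effectively compact and
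the set of universal sentences in~$T$ is r.e., then entailment over~$\K$ is
r.e.
\end{theorem}

\begin{proof}
In the first case, take $\nu$ from Lemma~\ref{l:finite}. For a sentence
$\theta$ in fresh predicates, let $\sigma_\theta$ say that $\nu$ holds and
that $P$ is a nonempty subset of~$N$ on which $\theta$ is true. Some
$\K$-world satisfies~$\sigma_\theta$ iff $\theta$ has a finite model. For a
fresh proposition letter~$r$, the sentence $\sigma_\theta\land r$ is an answer
to~$?\top$ iff no $\K$-world satisfies~$\sigma_\theta$. By Trakhtenbrot's
theorem~\cite{ef}, the sentences without finite models do not form an r.e.\
set.

In the second case, the models of the universal sentences in~$T$ are the
substructures of members of~$\Kb$. By Lemmas \ref{l:move}
and~\ref{l:transfer}, a sentence holds in some $\K$-world iff it holds in a
world over such a model. By the completeness theorem, the sentences true in no
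$\K$-world form an r.e.\ set. Now apply Lemma~\ref{l:translate}.\qed
\end{proof}

In the second case we obtain a question answering algorithm that is sound and
complete in the sense of~\cite{tcs}: Given a finite theory~$\Sigma$, list the
answers that $\Sigma$ entails. If $\K$ also has amalgamation, it suffices to
try the closed guarded developments.

From now on, let $\K$ be the class of all universes. An answer is
\emph{optimal} for~$\Sigma$ if it follows from~$\Sigma$ and entails every
answer that does. Ten Cate and Shan showed that optimality is undecidable
without equality, and asked about languages with equality. Optimality is a
form of conservativity, and the standard method of coding totality into
conservativity gives its exact degree.

\begin{theorem}\label{t:optimal}
With equality, over either constant or varying domains, deciding whether a
given answer is optimal for a given finite theory is $\Pi^0_2$-complete. It is
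so for a fixed answer to a fixed finite set of questions, and the single
question $?x\approx x$ suffices if $0,s,+,\cdot$ are rigid.
\end{theorem}

\begin{proof}
Answerhood and consequence are r.e., so optimality is~$\Pi^0_2$. For hardness,
let
\[
\Phi=\{\,x\approx x,\ 0\approx x,\ sx\approx y,\ x+y\approx z,\
x\cdot y\approx z\,\}\enspace.
\]
If the four symbols are rigid, the first question entails the others. Let
$\psi$ say that the domain is closed under the four functions and satisfies
Robinson arithmetic. For every arithmetical sentence~$\alpha$, the sentence
$\psi\land\alpha$ is an answer to~$?\Phi$; so is $\psi$ itself. Let $H_m(x)$
be a $\Sigma_1$ formula saying that program~$m$ halts on~$x$, and put
\[
\Sigma_m=\{\,\psi,\ C0,\ \forall x\,(Cx\to C(sx)\land H_m(x))\,\}\enspace.
\]

Suppose that program~$m$ halts on all inputs, and let $w\models\psi$.
Reinterpret $C$ as the set of values of numerals. Robinson arithmetic proves
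all true $\Sigma_1$ sentences, so we get a world $v\models\Sigma_m$ with
$v\sim_\Phi w$. Any answer that follows from~$\Sigma_m$ is true in~$v$, and
hence in~$w$. Thus $\psi$ is optimal.

Suppose instead that the program diverges on~$n$. The answer
$\psi\land H_m(s^n0)$ follows from~$\Sigma_m$, but not from~$\psi$, as the
natural numbers show. So $\psi$ is optimal for~$\Sigma_m$ iff program~$m$ is
total, and totality is $\Pi^0_2$-complete.\qed
\end{proof}

\section{Conclusion}

We have answered both logical questions raised in~\cite{tcs}. Over varying
domains, the answers are the guarded developments, and with equality,
optimality is $\Pi^0_2$-complete. We have also found exactly which knowledge
about a finite rigid vocabulary is compatible with the syntactic
characterization: for all classes of universes when domains vary, and for all
classes of countable universes when they are constant.

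Several matters remain.
\begin{description}
\item[Logical] Theorem~\ref{t:constant} uses countability to turn a
back-and-forth system into an isomorphism. Its condition~2 is sufficient for
uncountable universes too, but we do not know whether it is necessary there.

\item[Linguistic] By Corollary~\ref{c:answer}, ``At least two entities exist''
ceases to answer every question. The price is that ``Everyone is going''
ceases to answer ``Who is going?'', although it does so again once
$?x\approx x$ is settled in the common ground. This prediction could be tested
against how speakers restrict their quantifiers.

\item[Computational] Our proof of Theorem~\ref{t:main} is model-theoretic, so
it finds a development only by search. In the relational case, rewritings can
be read off tableau proofs in polynomial time~\cite{plans}. It would be useful
to combine that method with quantifier-free interpolation procedures
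for~$T$~\cite{bgr}.
\end{description}

\begin{thebibliography}{99}

\bibitem{ajtai} M.~Ajtai. $\Sigma^1_1$-formulae on finite structures.
\emph{Annals of Pure and Applied Logic} 24:1--48, 1983.

\bibitem{bacsich} P.~D. Bacsich. Amalgamation properties and interpolation
theorems for equational theories. \emph{Algebra Universalis} 5:45--55, 1975.

\bibitem{bs} J.~Barwise and J.~Schlipf. An introduction to recursively
saturated and resplendent models. \emph{Journal of Symbolic Logic}
41:531--536, 1976.

\bibitem{benedikt} M.~Benedikt. Interpolation and query rewriting. In
\emph{Theory and Applications of Craig Interpolation}, pages 503--537.
Ubiquity Press, 2026. arXiv:2606.15737.

\bibitem{plans} M.~Benedikt, J.~Leblay, B.~ten Cate, and E.~Tsamoura.
\emph{Generating Plans from Proofs}. Morgan \& Claypool, 2016.

\bibitem{bl} M.~Benedikt and L.~Libkin. Relational queries over interpreted
structures. \emph{Journal of the ACM} 47:644--680, 2000.

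\bibitem{vanbenthem} J.~van Benthem. Definability and interpolation in
philosophy. arXiv:2602.07907, 2026.

\bibitem{bgr} R.~Bruttomesso, S.~Ghilardi, and S.~Ranise. From strong
amalgamability to modularity of quantifier-free interpolation.
arXiv:1203.3730, 2012.

\bibitem{tcs} B.~ten Cate and C.-c. Shan. Question answering: From partitions
to Prolog. In \emph{TABLEAUX 2002}. Springer, 2002. arXiv:cs/0209009.

\bibitem{cv} W.~Craig and R.~L. Vaught. Finite axiomatizability using
additional predicates. \emph{Journal of Symbolic Logic} 23:289--308, 1958.

\bibitem{ef} H.-D. Ebbinghaus and J.~Flum. \emph{Finite Model Theory}.
Springer, 1995.

\bibitem{fss} M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the
polynomial-time hierarchy. \emph{Mathematical Systems Theory} 17:13--27, 1984.

\bibitem{gs} J.~Groenendijk and M.~Stokhof. \emph{Studies on the Semantics of
Questions and the Pragmatics of Answers}. PhD thesis, Universiteit van
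Amsterdam, 1984.

\bibitem{gurevich} Y.~Gurevich. Toward logic tailored for computational
complexity. In \emph{Computation and Proof Theory}, pages 175--216. Springer,
1984.

\bibitem{hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth
circuits. In \emph{STOC 1986}, pages 6--20.

\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{lindstrom} P.~Lindstr\"om. On extensions of elementary logic.
\emph{Theoria} 35:1--11, 1969.

\bibitem{nsv} A.~Nash, L.~Segoufin, and V.~Vianu. Views and queries:
Determinacy and rewriting. \emph{ACM Transactions on Database Systems} 35(3),
2010.

\bibitem{otto} M.~Otto. An interpolation theorem. \emph{Bulletin of Symbolic
Logic} 6:447--462, 2000.

\bibitem{sipser} M.~Sipser. Borel sets and circuit complexity. In \emph{STOC
1983}, pages 61--69.

\end{thebibliography}
\end{document}
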